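# Joint Estimation of Sparse Common Edges from a Few Observations per Group under Conditionally Centered Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision matrices of $G$ related groups can be written as a common structure plus unique structures. Available guarantees for this decomposition need either large groups or small unique structures. We show that neither is needed if the unique structures are random and conditionally centered, as they are for independent or sign-symmetric edges. We assume independent and identically distributed groups, bounded eigenvalues, a sparse mean precision matrix, and $G\gtrsim\log p$. The individual matrices may be dense. Regressing all other variables on a single one gives an exactly unbiased estimating equation for the common edges, which we solve by linear programming. For Gaussian data with $n$ observations per group, the common edges are not identifiable when $n=1$ and are consistently estimable when $n\ge2$. Let $\tau^2$ bound the conditional variance of the unique structures, and suppose $\log p\le G(\tau^2+1/n)$. Then the elementwise minimax rate is $\{(\tau^2+1/n)\log p/G\}^{1/2}$, for $n\ge3$ if the common graph has bounded degree and for $n\ge6$ if its columns have bounded $l_1$ norm. If Gaussianity is replaced by bounded fourth moments, a group size of order $\log(G/\log p)$ is necessary and sufficient for the rate $(\log p/G)^{1/2}$.

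**Keywords:** graphical model, incidental parameters, joint estimation, minimax rate, precision matrix, random effects

## 1. Introduction

A precision matrix describes the conditional dependence among Gaussian variables. In many studies the data come from groups, such as disease subtypes, patients or laboratories, and each group has its own precision matrix. A basic question is how accurately the groups together determine the network they have in common. The question is hardest when there are many groups and each is much too small to be analyzed alone.

Several joint estimators have been developed (Guo et al., 2011; Danaher et al., 2014; Cai et al., 2016). Lee and Liu (2015) made the gain from the number of groups explicit. They defined the common structure as the average precision matrix and estimated it at the pooled elementwise rate $\{\log p/(nG)\}^{1/2}$. Their theorem needs $n\gtrsim G\log p$. It also needs the unique structures to have average matrix $l_1$ norm $O(G^{-1/2})$. Thus, as groups are added, they must become both larger and more alike.

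Later work relaxes one requirement or the other. Sun and Xia (2024) aggregate debiased estimates from the individual groups, and Bhowal et al. (2026) fit a shared support with group-specific weights. Both need $n$ to be large relative to $\log p$. Zhang et al. (2021) allow small $n$ by treating the precision matrices as random and pooling the data. They assume that the bias caused by pooling is small, and their error bound does not fall below the order of that bias. Monti et al. (2017) and Yue et al. (2024) fit a linear mixed model at each node. The theory of Yue et al. assumes that the random effects are centered given the regressors, and it leaves open which joint distributions are compatible with that specification. In a joint model, the distribution of the regressors itself depends on the random effects. The obstacle throughout is the incidental parameter problem of Neyman and Scott (1948), here with $p(p+1)/2$ new parameters in every group.

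In this article, we show that this problem has an exact solution under a natural random effects condition. The condition is that the unique edges at each node have mean zero given the submatrix of the other nodes. Suppose also that the eigenvalues are bounded, the common structure is sparse, and $\log p/G$ is small. For Gaussian data we obtain the following results on the off-diagonal entries.

| Observations per group | Result |
|---|---|
| $n=1$ | The common edges are not identifiable. |
| $n=2$ | They are consistently estimable, with only a logarithmic loss relative to $n=3$. |
| $n\ge3$ | The minimax rate is attained when the common graph has bounded degree. |
| $n\ge6$ | The elementwise minimax rate is attained under a bound on the column $l_1$ norms. |

The minimax statements require $\log p\le G(\tau^2+1/n)$, which for bounded $n$ amounts to $G\gtrsim\log p$. The group sizes in the table do not depend on $p$ or $G$. The unique structures may have spectral norm of constant order, and every individual graph may be complete. Under further conditions we also obtain confidence intervals and estimate how much each edge varies across groups. Finally, we show that the centering condition cannot simply be dropped, that the diagonal cannot be estimated in general, and that non-Gaussian data require logarithmically growing groups.

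The method draws on several existing ideas. Separating a row of a random matrix from the inverse of its minor is standard in random matrix theory (Erdős and Yau, 2017). Forward regression coefficients have been recovered from an inverse regression in a single population (Molstad and Rothman, 2016). Averaging and trimming groupwise slopes come from panel data analysis (Chamberlain, 1992; Graham and Powell, 2012), where each group needs at least as many observations as random coefficients. Our linear program follows Candès and Tao (2007) and Cai et al. (2011), and our pairwise correction is inspired by Ren et al. (2015). The new ingredients are the moment identity (4) and its pairwise version in Lemma 8, which eliminate all the random coefficients using a fixed number of observations.

Section 2 introduces the method and Section 3 states its properties. Section 4 discusses computation, and Section 5 gives examples that satisfy our conditions. All proofs are in the Appendix.

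## 2. Methodology

Let $\Omega^{(1)},\dots,\Omega^{(G)}$ be independent copies of a random $p\times p$ positive definite matrix $\Omega=(\omega_{ij})$, where $p\ge2$. Write
$$\Omega=M+R,\qquad M=(m_{ij})=E\Omega,\qquad \Sigma=\Omega^{-1}.$$
We call $M$ the common structure, $R$ the unique structure, and the entries $m_{ij}$ with $i\ne j$ the common edges. We observe independent $n\times p$ matrices $X^{(g)}$. Given $\Omega^{(g)}$, the rows of $X^{(g)}$ are independent $N(0,\Sigma^{(g)})$ vectors, except in Section 3.4. Unknown group means can be removed by orthonormal contrasts at the cost of one observation per group. We omit the index $g$ when discussing a single group.

We use $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for elementwise norms, $\|\cdot\|$ for the spectral norm, and $|\cdot|_{\rm off}$ for the largest absolute off-diagonal entry. Let $w_i$, $m_i$ and $r_i$ be the $i$th columns of $\Omega$, $M$ and $R$, each with its $i$th entry set to zero. Put $\kappa=\log p/G$.

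For a set $A$ of nodes, let $\Omega_{-A}$ be $\Omega$ with the rows and columns in $A$ deleted. Let $Q_A$ be $(\Omega_{-A})^{-1}$, padded with zeros to size $p\times p$. Let $W_A$ consist of the columns of $\Omega$ in $A$, with the rows in $A$ set to zero. Block inversion gives
$$Q_A=\Sigma-\Sigma_{\cdot A}\Sigma_{AA}^{-1}\Sigma_{A\cdot},\qquad \Sigma_{AA}^{-1}=\Omega_{AA}-W_A^TQ_AW_A,\tag{1}$$
$$\Sigma_{\cdot A}\Sigma_{AA}^{-1}=-Q_AW_A\quad\text{in the rows outside }A.\tag{2}$$

The simplest approach to small groups is to pool them. However, pooling estimates $(E\Sigma)^{-1}$, which differs from $M$. For example, let $p=3$, let the diagonal entries be one, let $\omega_{13}=0$, and let $\omega_{12}$ and $\omega_{23}$ be independent and uniform on $\{0,1/2\}$. Then
$$E\Sigma=\frac1{24}\begin{pmatrix}29&-10&3\\-10&34&-10\\3&-10&29\end{pmatrix}.$$
The $(1,2)$ entry of its inverse is $10/37$, whereas $m_{12}=1/4$. The $(1,3)$ entry is nonzero, so pooling creates an edge that no group has.

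### 2.1 An Unbiased Estimating Equation

Neighborhood methods regress variable $i$ on the others. We instead regress the others on variable $i$. By (1) and (2), the slope vector is $b_i=-Q_iw_i$ and the residual covariance is $Q_i$. Hence
$$b_i+Q_im_i=-Q_ir_i.\tag{3}$$
The matrix $Q_i$ does not involve row $i$ of $\Omega$. Therefore, if $E(r_i\mid\Omega_{-i})=0$, then
$$Eb_i+(EQ_i)\,m_i=0.\tag{4}$$
This equation is exact for unique structures of any size. Moreover, the regression has only one regressor, so $b_i$ and $Q_i$ have unbiased estimators as soon as $n\ge2$.

Let $X_i$ be the $i$th column of $X$, and let $P_A$ be the projection onto the span of the columns $X_A$. In each group compute
$$\hat b_i^{(g)}=\frac{X^TX_i}{\max(|X_i|_2^2,\ n\kappa)},\qquad \hat Q_i^{(g)}=\frac{X^T(I-P_i)X}{n-1},\tag{5}$$
and set the $i$th entry of $\hat b_i^{(g)}$ to zero. The truncation in the denominator controls the heavy tails of the slope. Let $\hat b_i$ and $\hat Q_i$ be the averages over the groups. Our first estimator of $m_i$ is any solution $\hat\theta_i$ of
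$$\min|\theta|_1\quad\text{subject to}\quad|\hat b_i+\hat Q_i\theta|_\infty\le\lambda,\tag{6}$$
where $\theta$ ranges over vectors whose $i$th entry is zero.

### 2.2 A Pairwise Correction

For elementwise accuracy we remove two nodes at a time. Let $A=\{i,j\}$. Given approximations $\theta_i$ and $\theta_j$ to $m_i$ and $m_j$, let $\Theta$ be the matrix $(\theta_i,\theta_j)$ with the rows in $A$ set to zero. Put $B=\Sigma_{AA}^{-1}\Sigma_{A\cdot}\Theta$. By (2), $B=-W_A^TQ_A\Theta$, and so (1) gives
$$\Phi:=\Sigma_{AA}^{-1}-B-B^T-\Theta^TQ_A\Theta=\Omega_{AA}-(W_A-\Theta)^TQ_A(W_A-\Theta).\tag{7}$$
The middle expression involves only four linear combinations of the variables. The last expression shows that the off-diagonal entry of $E\Phi$ equals $m_{ij}$ up to a product of the two approximation errors (Lemma 8).

We compute the $\hat\theta_i$ from the first $\lfloor G/2\rfloor$ groups and use them to form $\Theta$. In each remaining group let
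$$S=X_A^TX_A,\qquad \hat B=S^{-1}X_A^TX\Theta,\qquad \hat V=\frac{\Theta^TX^T(I-P_A)X\Theta}{n-2},$$
and let $T_{ij}^{(g)}$ be the off-diagonal entry of
$$(n-3)S^{-1}-\hat B-\hat B^T-\hat V.\tag{8}$$
Our final estimator $\hat M=(\hat m_{ij})_{i\ne j}$ takes $\hat m_{ij}$ to be the median of means of the $T_{ij}^{(g)}$. Throughout, a median of means is the median of the averages of $\lceil8(\gamma+10)\log p\rceil$ disjoint blocks of the largest possible equal size. The constant $\gamma>0$ sets the confidence level.

## 3. Theoretical Properties

We use two conditions on the distribution of $\Omega$.

**Condition 1** *For a constant $K\ge2$, $K^{-1}I\preceq\Omega\preceq KI$ almost surely.*

**Condition 2** *For every $i$, $E(r_i\mid\Omega_{-i})=0$.*

For $q\in[0,1]$, $s>0$ and $\tau\in[0,K]$, let $\mathcal P(q,s,\tau)$ be the class of distributions that satisfy both conditions and, for every $i$,
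$$\sum_{j\ne i}|m_{ij}|^q\le s,\qquad E(r_ir_i^T\mid\Omega_{-i})\preceq\tau^2I.$$
Here $0^0=0$, so $s$ bounds the degree when $q=0$. Only $M$ is required to be sparse. The variance bound is automatic for $\tau=K$, because $\|R\|\le K$. Define
$$\varepsilon_0=\left\{\left(\tau^2+\frac1n\right)\frac{\log p}G\right\}^{1/2},\qquad \varepsilon=\varepsilon_0+\frac{\log p}G.$$
Unless stated otherwise, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $K$ and $\gamma$.

### 3.1 Convergence Rates

**Theorem 1** *Suppose that the distribution of $\Omega$ is in $\mathcal P(q,s,\tau)$ and that $\log p\le cG$. Let $\lambda\ge C\varepsilon$ if $n\ge3$, and $\lambda\ge C\varepsilon\{\log(1/\kappa)\}^{1/2}$ if $n=2$. If $s\lambda^{2-q}\le c$, then with probability at least $1-p^{-\gamma}$,*
$$\max_i|\hat\theta_i-m_i|_2^2\le Cs\lambda^{2-q},\qquad \max_i|\hat\theta_i-m_i|_1\le Cs\lambda^{1-q}.$$

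For a common graph of degree $s$ and $n=3$, the squared error per column is of order $s\log p/G$. This is the usual rate for $3G$ observations from one homogeneous population. For $n=2$ and fixed $s$, the estimator is consistent whenever $\log p/G\to0$.

**Theorem 2** *Under the assumptions of Theorem 1 with $n\ge6$, with probability at least $1-p^{-\gamma}$,*
$$|\hat M-M|_{\rm off}\le C(\varepsilon_0+s\lambda^{2-q})=:\delta_G.$$
*The same bound, with $\varepsilon$ in place of $\varepsilon_0$, holds for the target $M_0=G^{-1}\sum_g\Omega^{(g)}$.*

The target $M_0$ is the one used by Lee and Liu (2015), and their sparsity assumption corresponds to $q=1$ with bounded $s$. In that case, taking $\lambda$ of order $\varepsilon$ gives an error of order $\varepsilon$. If also $\tau^2\le1/n$ and $G\gtrsim n\log p$, this is the pooled rate $\{\log p/(nG)\}^{1/2}$. Section 5 shows that this can hold with unique structures of constant norm in every group. Our theorem does not contain theirs, which covers deterministic matrices, the diagonal and sub-Gaussian data when $G$ is small.

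**Theorem 3** *Assume the conditions of Theorem 2.*

*(a) If every nonzero common edge exceeds $2\delta_G$ in absolute value, then with probability at least $1-p^{-\gamma}$ the pairs with $|\hat m_{ij}|>\delta_G$ are exactly the pairs with $m_{ij}\ne0$.*

*(b) Fix $n\ge6$. Let $q=0$, $s\ge1$, $\lambda=O(\kappa^{1/2})$, $p\to\infty$ and $s\log p=o(G^{1/2})$. For any pair $i\ne j$, let $\bar T$ and $\hat\sigma$ be the sample mean and standard deviation of the $G'=\lceil G/2\rceil$ values $T_{ij}^{(g)}$. Then $\sqrt{G'}(\bar T-m_{ij})/\hat\sigma\to N(0,1)$ in distribution.*

### 3.2 Lower Bounds

**Theorem 4** *Let $n\ge1$, $p\ge32$, $s\ge1$ and $\log p\le G$. Then, with the infimum taken over all estimators,*
$$\inf_{\tilde M}\ \sup_{\mathcal P(q,s,\tau)}\mathrm{pr}\big(|\tilde M-M|_{\rm off}\ge c\varepsilon_0\big)\ge\frac12.$$

If $\log p\le G(\tau^2+1/n)$, then $\varepsilon\le2\varepsilon_0$. In this range, for bounded $s\ge1$ and small $\kappa$, the elementwise minimax rate is therefore $\varepsilon_0$. It is attained by (6) when $q=0$ and $n\ge3$, and by $\hat M$ for every $q\in[0,1]$ when $n\ge6$. This is the rate of a one-way random effects model in which each edge of each group is observed directly with noise variance $1/n$.

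The next theorem explains three restrictions in these results.

**Theorem 5** *In each part below there are two distributions of $\Omega$ that satisfy Condition 1 with $K=2$ and have at most one nonzero common edge.*

*(a) For $n=1$ and any $p\ge2$, both satisfy Condition 2 and their values of $m_{12}$ differ by an absolute positive constant. Yet they give the same distribution of the data for every $G$.*

*(b) Both satisfy Condition 2 and their values of $m_{11}$ differ by $1/16$. Yet the total variation distance between the data distributions tends to zero if $2^nG/p\to0$.*

*(c) If Condition 2 is not required, the conclusion of (b) holds with values of $m_{12}$ that differ by $1/32$.*

By Theorems 1 and 5(a), two is exactly the smallest group size that allows consistent estimation of the common edges under Conditions 1 and 2.

### 3.3 Variability of the Edges

The same idea separates edges that have one value in all groups from edges that vary. Let $v_i$ have entries $\mathrm{var}(\omega_{ij})$ for $j\ne i$ and zero in position $i$.

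**Condition 3** *For every $i$, $E(r_ir_i^T\mid\Omega_{-i})=\mathrm{diag}(v_i)$.*

Compute $\hat\theta_i$ from the first half of the groups. In each remaining group, evaluate (5) without truncation on two disjoint triples of observations. Call the results $(b',Q')$ and $(b'',Q'')$. With $\circ$ denoting the entrywise product, let $\hat h$ and $\hat H$ be the entrywise medians of means of
$$(b'+Q'\hat\theta_i)\circ(b''+Q''\hat\theta_i)\qquad\text{and}\qquad Q'\circ Q''.$$
Let $\hat v_i$ minimize $|v|_1$ subject to $|\hat Hv-\hat h|_\infty\le\lambda'$.

**Theorem 6** *Let $n\ge6$ and $\log p\le cG$. Suppose that the distribution of $\Omega$ is in $\mathcal P(1,s,K)$ and satisfies Condition 3. Let $d_i$ be the number of nonzero entries of $v_i$. For suitable $\lambda$ and $\lambda'$ of order $\kappa^{1/2}$, with probability at least $1-p^{-\gamma}$,*
$$|\hat v_i-v_i|_2\le C\min\left\{\left(\frac{\log p}G\right)^{1/4},\ \left(\frac{d_i\log p}G\right)^{1/2}\right\}\quad\text{for all }i.$$
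*Here the constants also depend on $s$.*

The first bound requires no sparsity of the variances.

### 3.4 Non-Gaussian Data

Identities (4) and (7) concern only second moments. Suppose now that the groups draw independent and identically distributed random distributions $F^{(g)}$, and that each group then draws $n$ independent observations from its own distribution. Let $\mathcal F(s,K_4)$ be the class of such models in which, almost surely, $F$ has mean zero and $E_F(u^Tx)^4\le K_4$ for all unit vectors $u$, and in which the precision matrix of $F$ has a distribution in $\mathcal P(1,s,K)$.

**Theorem 7** *Let $n\ge2$, $p\ge32$, $s\ge1$, $K_4\ge12$ and $\log p\le cG$. There is a polynomial-time estimator such that, for every model in $\mathcal F(s,K_4)$, with probability at least $1-p^{-\gamma}$,*
$$|\tilde M-M|_{\rm off}\le C\{(\log p/G)^{1/2}+e^{-cn}\}.$$
*Conversely, for every estimator there is a model in this class under which, with probability at least $1/2$,*
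$$|\tilde M-M|_{\rm off}\ge c\{(\log p/G)^{1/2}+(2e)^{-2n}\}.$$
*Here the constants also depend on $s$ and $K_4$.*

Thus, as $G/\log p\to\infty$, the smallest group size that gives the rate $(\log p/G)^{1/2}$ over this class is of order $\log(G/\log p)$.

Three questions about the Gaussian case remain open. We do not know whether the logarithmic loss at $n=2$ is necessary, whether the rate of Theorem 2 can be attained for $3\le n\le5$, or what the minimax rate is when $\log p$ greatly exceeds $G(\tau^2+1/n)$.

## 4. Numerical Algorithm

Writing $\theta$ as a difference of nonnegative vectors turns (6) into a linear program with $2(p-1)$ variables. The $p$ programs can be solved in parallel, and their size does not depend on $G$. Each $(n-1)\hat Q_i^{(g)}$ is a rank one modification of $X^TX$. Once the vectors $X\hat\theta_i$ are stored, (8) takes $O(n)$ operations per pair and group.

The choice $\tau=K$ is always valid and loses only a constant factor when $n$ is bounded. In practice, $\lambda$ can be chosen by evaluating $\theta^T\hat Q_i\theta+2\hat b_i^T\theta$ on held-out groups. Without truncation, (4) shows that this criterion has expectation $(\theta-m_i)^T(EQ_i)(\theta-m_i)$ plus a constant. Our theorems concern deterministic choices of $\lambda$.

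## 5. Examples

**Model 1 (independent edges).** The entries above the diagonal are independent of one another and of the diagonal, with any distributions compatible with Condition 1. Conditions 2 and 3 hold, and $\tau^2$ is the largest edge variance. For instance, each group may delete edges of a common graph independently at random.

**Model 2 (sign symmetry).** The matrices $R$ and $DRD$ have the same distribution for every diagonal matrix $D$ of signs. Changing the $i$th sign negates $r_i$ and preserves $\Omega_{-i}$, so Condition 2 holds. The locations and magnitudes of the unique edges may depend on one another and on the diagonal in any way.

In the next two models, $M$ has eigenvalues in $[3/4,7/4]$ and bounded column $l_1$ norms. Both are special cases of Model 2 with $\|R\|\le1/4$, so Condition 1 holds with $K=2$.

**Model 3 (scattered unique edges).** Draw a random graph with edge probability $1/p$, conditioned to have degree at most a fixed $d$. Give its edges the weights $\pm1/(4d)$ with independent symmetric signs. The conditioning event is preserved by deleting edges. Hence, given $\Omega_{-i}$, each edge at $i$ has probability at most $1/p$, and we may take $\tau^2=1/p$.

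**Model 4 (dense unique structures).** Let $R$ be a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $1/(100p)$, conditioned on $\|R\|\le1/4$. Given $\Omega_{-i}$, its $i$th row is Gaussian restricted to a convex set. Such a restriction does not increase the covariance matrix (Brascamp and Lieb, 1976), so we may again take $\tau^2=1/p$. Every individual graph is complete.

In Models 3 and 4, $\|R\|$ is typically of constant order. Nevertheless, Theorem 2 gives the pooled rate $\{\log p/(nG)\}^{1/2}$ whenever $6\le n\le p$ and $G\gtrsim n\log p$.

## Appendix A.

Condition 1 implies that $\|Q_A\|$, $|w_i|_2$, $|m_i|_2$ and $|r_i|_2$ are at most $K$. It also implies $Q_i\succeq K^{-1}I$ on the coordinates other than $i$.

We call an event *likely* if it fails with probability at most $2p^{-\gamma-10}$. We use Bernstein's inequality for bounded and for sub-exponential variables (Vershynin, 2018, Section 2.8), along with two elementary facts.

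**(F1)** If $Z_g\in[0,L]$ are independent, then $\sum Z_g\le2\sum EZ_g+CL\log p$ is likely. This follows from Markov's inequality and the bound $e^z\le1+2z$ on $[0,1]$.

**(F2)** Suppose $\log p\le cG$. For at least $G/3$ independent copies of $Z$, it is likely that the median of means is within $C\{\kappa\,\mathrm{var}(Z)\}^{1/2}$ of $EZ$. Indeed, each block mean is within twice its standard deviation of $EZ$ with probability at least $3/4$. By Hoeffding's inequality, at least half of $k$ blocks fail with probability at most $e^{-k/8}$. See also Lugosi and Mendelson (2019).

**Lemma 8** *Let the distribution of $\Omega$ be in $\mathcal P(q,s,\tau)$. Let $\theta_i$ and $\theta_j$ be deterministic and within Euclidean distance $\Delta$ of $m_i$ and $m_j$. Then the off-diagonal entry $\phi$ of (7) satisfies*
$$|E\phi-m_{ij}|\le K\Delta^2,\qquad \mathrm{var}(\phi)\le C\{\tau^2(1+\Delta^2)+\Delta^4\}.$$

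**Proof** Put $\delta_i=\theta_i-m_i$ and $\delta_j=\theta_j-m_j$. Since $Q_A$ ignores the coordinates in $A$, we have $\phi=\omega_{ij}-(r_i-\delta_i)^TQ_A(r_j-\delta_j)$. Thus
$$\phi-m_{ij}=(\omega_{ij}-m_{ij})-r_i^TQ_A(r_j-\delta_j)+\delta_i^TQ_Ar_j-\delta_i^TQ_A\delta_j.$$
The vector $Q_A(r_j-\delta_j)$ is a function of $\Omega_{-i}$, and $Q_A\delta_i$ is a function of $\Omega_{-j}$. By Condition 2, the first three terms therefore have mean zero. Their second moments are at most $\tau^2$, $\tau^2K^2(K+\Delta)^2$ and $\tau^2K^2\Delta^2$, respectively. The last term is at most $K\Delta^2$ in absolute value. ■

**Lemma 9** *Under the assumptions of Theorem 1, with probability at least $1-p^{-\gamma-1}$, the following hold for every $i$ and every vector $u$ whose $i$th entry is zero:*
$$|\hat b_i+\hat Q_im_i|_\infty\le\lambda,\qquad u^T\hat Q_iu\ge\frac{|u|_2^2}{2K}-\lambda^2|u|_1^2.\tag{9}$$
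*The same is true if the averages use only the first $\lfloor G/2\rfloor$ groups.*

**Proof** We use all the groups, since using half changes only the constants. Fix $i$. Outside column $i$, Gaussian conditioning gives $X=X_ib_i^T+Z$. Given $(\Omega,X_i)$, the rows of $Z$ are independent $N(0,Q_i)$ vectors. Put
$$t=\max(|X_i|_2^2,n\kappa),\qquad \rho=|X_i|_2^2/t.$$
By (3), in each group,
$$\hat b_i^{(g)}+\hat Q_i^{(g)}m_i=-Q_ir_i-(1-\rho)b_i+Z^TX_i/t+(\hat Q_i^{(g)}-Q_i)m_i.\tag{10}$$
We bound the $j$th coordinate of the average of each term.

*First term.* The variable $(Q_ir_i)_j$ has mean zero, variance at most $K^2\tau^2$, and absolute value at most $K^2$. By Bernstein's inequality, the bound $C(\tau\kappa^{1/2}+\kappa)$ on its average is likely.

*Second term.* Given $\Omega$, we have $|X_i|_2^2\sim\Sigma_{ii}\chi_n^2$ with $\Sigma_{ii}\ge1/K$. The Chernoff bound $\mathrm{pr}(\chi_n^2\le nz)\le(ez)^{n/2}$ gives, for $n\ge2$,
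$$\mathrm{pr}(|X_i|_2^2\le nz)\le eKz\qquad(z>0).\tag{11}$$
The term is bounded by $K^2\,1\{|X_i|_2^2<n\kappa\}$. By (11) and (F1), the bound $C\kappa$ on its average is likely.

*Third term.* Given all the pairs $(\Omega^{(g)},X_i^{(g)})$, the average is centered Gaussian with variance at most $KG^{-2}\sum_g1/t_g$. We have $0\le n/t\le1/\kappa$. If $n\ge3$, then
$$E(n/t)\le Kn/(n-2)\le3K.$$
If $n=2$, integrating (11) gives $E(n/t)\le1+eK\log(1/\kappa)$. Put $L_n=1$ in the first case and $L_n=\log(1/\kappa)$ in the second. By (F1), the event $\sum_gn/t_g\le CGL_n$ is likely. On this event, the bound $C(L_n\kappa/n)^{1/2}$ on the Gaussian average is likely.

*Fourth term.* Condition on the precision matrices and put $N=(n-1)G$. Then $\hat Q_i$ is distributed as an average of $N$ matrices $zz^T$. The vectors $z$ are independent, and $n-1$ of them have distribution $N(0,Q_i^{(g)})$ for each $g$. Let $\Gamma=\hat Q_i-G^{-1}\sum_gQ_i^{(g)}$. For fixed unit vectors $u$ and $u'$, Bernstein's inequality gives
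$$\mathrm{pr}(|u^T\Gamma u'|>y)\le2\exp\{-cN\min(y,y^2)\}.\tag{12}$$
Hence $|(\Gamma m_i)_j|\le C(\kappa/n)^{1/2}$ is likely. The four bounds together give the first part of (9).

For the second part we follow the argument of Loh and Wainwright (2012). Let $k=\lfloor c_1N/\log p\rfloor$ for a small constant $c_1$. We have $k\ge1$ because $\kappa$ is small. Apply (12) with $y=1/(8K)$ on a $1/4$-net of the unit sphere of each set of $\min(2k,p)$ coordinates. These nets can be chosen to have at most $(9p)^{2k}$ points in total. It is therefore likely that every principal submatrix of $\Gamma$ of size at most $2k$ has spectral norm at most $1/(4K)$.

Split $u$ into pieces $u^{(l)}$ of $k$ coordinates each, in decreasing order of magnitude. Then $\sum_l|u^{(l)}|_2\le|u|_2+k^{-1/2}|u|_1$, so
$$|u^T\Gamma u|\le\frac1{4K}\Big(\sum_l|u^{(l)}|_2\Big)^2\le\frac{|u|_2^2+|u|_1^2/k}{2K}.$$
The second part of (9) follows because $u^TQ_i^{(g)}u\ge|u|_2^2/K$ and $1/(2Kk)\le C\kappa/n\le\lambda^2$. We have used at most $6p^2$ likely events, which gives the stated probability. ■

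**Proof [Proof of Theorem 1]** Assume (9). Then $m_i$ is feasible in (6), so $|\hat\theta_i|_1\le|m_i|_1$. Put $\delta=\hat\theta_i-m_i$ and $k_0=s\lambda^{-q}$. At most $k_0$ entries of $m_i$ exceed $\lambda$ in absolute value. The remaining entries have $l_1$ norm at most $k_0\lambda$. Splitting $|\hat\theta_i|_1\le|m_i|_1$ over these two sets gives
$$|\delta|_1\le2k_0^{1/2}|\delta|_2+2k_0\lambda.\tag{13}$$
Both vectors are feasible, so $|\hat Q_i\delta|_\infty\le2\lambda$. By (9) and (13),
$$\frac{|\delta|_2^2}{2K}\le2\lambda|\delta|_1+\lambda^2|\delta|_1^2\le4k_0^{1/2}\lambda|\delta|_2+4k_0\lambda^2+8k_0\lambda^2|\delta|_2^2+8k_0^2\lambda^4.$$
We may assume $k_0\lambda^2=s\lambda^{2-q}\le1/(32K)$. Then
$$\frac{|\delta|_2^2}{4K}\le4k_0^{1/2}\lambda|\delta|_2+5k_0\lambda^2,$$
which implies $|\delta|_2^2\le Ck_0\lambda^2$. The $l_1$ bound follows from (13). ■

**Proof [Proof of Theorem 2]** Condition on the first half of the groups and assume that (9) holds for them. Then
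$$\Delta^2:=\max_i|\hat\theta_i-m_i|_2^2\le Cs\lambda^{2-q}\le C,$$
so the columns of $\Theta$ have bounded Euclidean norm.

Consider one of the remaining groups and condition on its $\Omega$. The matrix $S$ is a $2\times2$ Wishart matrix with $n$ degrees of freedom. Write $\Sigma_{AA}^{-1}=(\psi_{ab})$. The inverse Wishart moment formulas (von Rosen, 1988) give $E\{(n-3)S^{-1}\mid\Omega\}=\Sigma_{AA}^{-1}$ and, for $n\ge6$,
$$\mathrm{var}\{(n-3)(S^{-1})_{12}\mid\Omega\}=\frac{(n-1)\psi_{12}^2+(n-3)\psi_{11}\psi_{22}}{(n-2)(n-5)}\le\frac Cn.\tag{14}$$
Put $V=\Theta^TQ_A\Theta$, and condition also on $X_A$. The entry $\hat B_{ab}$ is Gaussian with mean $B_{ab}$ and variance $(S^{-1})_{aa}V_{bb}$. The matrix $(n-2)\hat V$ is Wishart with $n-2$ degrees of freedom and scale $V$. It follows that
$$E(T_{ij}\mid\Omega)=\phi,\qquad \mathrm{var}(T_{ij}\mid\Omega)\le C/n.$$
Lemma 8 now gives
$$|ET_{ij}-m_{ij}|\le K\Delta^2,\qquad \mathrm{var}(T_{ij})\le C(\tau^2+1/n+\Delta^4).\tag{15}$$
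By (F2), the bound $|\hat m_{ij}-m_{ij}|\le C(\varepsilon_0+\Delta^2)$ is likely. Also, $\omega_{ij}$ is bounded and has variance at most $\tau^2$, so $|(M_0-M)_{ij}|\le C\varepsilon$ is likely by Bernstein's inequality. A union bound over the pairs proves both claims. ■

**Proof [Proof of Theorem 3]** Part (a) follows at once from Theorem 2.

For (b), condition on the first half as above. The event (9) has probability tending to one. By (15), the bias is $O(s\log p/G)=o(G^{-1/2})$.

The conditional means of $\hat B$ and $\hat V$ given $(\Omega,X_A)$ do not depend on $X_A$. Hence $\mathrm{var}(T_{ij}\mid\Omega)$ is at least the variance in (14), which is bounded below for fixed $n$.

Given $\Omega$, we have $(S^{-1})_{aa}\sim\psi_{aa}/\chi_{n-1}^2$. This variable has a finite moment of order $9/4$, because $9/4<(n-1)/2$. Also $|(S^{-1})_{12}|\le\max_a(S^{-1})_{aa}$. The conditional distributions of $\hat B$ and $\hat V$ then show that $E|T_{ij}|^{9/4}$ is uniformly bounded. Lyapunov's theorem applies to $\bar T$, and the weak law for uniformly integrable arrays gives $\hat\sigma^2/\mathrm{var}(T_{ij})\to1$ in probability. ■

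**Proof [Proof of Theorem 4]** Let $N=\lfloor p/2\rfloor$ and $\eta=\kappa^{1/2}/4$. We use matrices with unit diagonal whose only possible edges are $y_l=\omega_{2l-1,2l}$, $l=1,\dots,N$, with $|y_l|\le1/2$. We construct two families, each with hypotheses $l=1,\dots,N$. All of them belong to $\mathcal P(q,s,\tau)$.

In the first family, the edges are independent and take the values $\pm\tau/(2K)$. Under hypothesis $l$, the sign of $y_l$ has mean $\eta$ and all other signs are symmetric. The divergence from the model with all signs symmetric is at most $G\eta^2$ in the Kullback–Leibler sense, even if the matrices are observed.

In the second family, $\Omega$ is deterministic. Under hypothesis $l$, $y_l=\eta n^{-1/2}$ and all other edges vanish. The divergence from the model $\Omega=I$ is at most $nGy_l^2/(1-y_l^2)\le2G\eta^2$.

In both families, the mutual information between a uniform $l$ and the data is thus at most $(\log p)/8\le(\log N)/4$. Since $N\ge16$, Fano's inequality shows that every rule for choosing $l$ errs with probability at least $1/2$. The common structures are separated in $|\cdot|_{\rm off}$ by $\eta\tau/(2K)$ in the first family and by $\eta n^{-1/2}$ in the second. The larger separation is at least $2c\varepsilon_0$. ■

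**Proof [Proof of Theorem 5(a)]** It suffices to take $p=2$, since an identity block can be appended. Write $a=\omega_{11}$, $a'=\omega_{22}$ and $y=\omega_{12}$. Condition 2 says that $E(y\mid a)$ and $E(y\mid a')$ are constant. For a signed measure $\mu$ on $(a,a',y)$, let $[\mu]$ be its marginal in $a$. Put $m=1/8$.

*Step 1: signed measures that one observation cannot detect.* Let $(U,V)$ be two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. For $0\le z\le1/4$ and $0<\rho\le1/8$, define
$$\Omega_z'=\begin{pmatrix}1+\rho U&z+\rho V\\z+\rho V&1-\rho U\end{pmatrix},\qquad \Omega_z''=\begin{pmatrix}1+\rho U&z\\z&1+\rho U\end{pmatrix}.$$
By rotation invariance, $U(x_1^2-x_2^2)+2Vx_1x_2$ has the same distribution as $U|x|_2^2$. Hence $x^T\Omega_z'x$ and $x^T\Omega_z''x$ have the same distribution for each $x$.

Let $\mu_z$ be the distribution of $\Omega_z'$ minus that of $\Omega_z''$, multiplied by $(\det\Omega)^{-1/2}$. The $N(0,\Omega^{-1})$ density at any $x$ then integrates to zero under $\mu_z$. In particular, $\mu_z$ has total mass zero. It is also invariant under the exchange of $a$ and $a'$.

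*Step 2: a combination that shifts the mean at every value of $a$.* The variable $U$ is uniform on $[-1,1]$, with $E(V\mid U)=0$ and $E(V^2\mid U)=(1-U^2)/2$. The density of $[(y-m)\mu_z]$ with respect to the uniform distribution of $a=1+\rho u$ is
$$F_z(u)=E\left[\frac{z+\rho V-m}{\{1-\rho^2u^2-(z+\rho V)^2\}^{1/2}}\,\middle|\,U=u\right]-\frac{z-m}{\{(1+\rho u)^2-z^2\}^{1/2}}.$$
Put $f(z)=(z-m)(1-z^2)^{-1/2}$ and $h(z)=(z-m)(1-z^2)^{-3/2}$. Taylor expansion gives, uniformly in $u$,
$$F_z(u)=h(z)\left[\rho u+\rho^2u^2\left\{1-\frac3{2(1-z^2)}\right\}\right]+\frac{\rho^2(1-u^2)}4f''(z)+O(\rho^3).$$
Consider
$$\mu=\frac{\mu_0}{h(0)}-\frac{\mu_{1/4}}{h(1/4)}+t\mu_m.$$
Since $h(m)=0$, the terms in square brackets contribute exactly $\rho^2u^2/10$. Since $f''(m)=2m(1-m^2)^{-3/2}\ne0$, we can choose $t$, independently of $\rho$, so that the terms in $f''$ contribute $\rho^2(1-u^2)/10$. The density of $[(y-m)\mu]$ is then $\rho^2/10+O(\rho^3)$.

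Fix a sufficiently small $\rho$ and rescale $\mu$. Then $\alpha=[(y-m)\mu]$ is a probability measure on $[1-\rho,1+\rho]$ with density bounded below. Let $\mu^+$ and $\mu^-$ be the positive and negative parts of $\mu$. They have equal mass, and their marginals have bounded densities on the same interval.

*Step 3: completion to probability measures.* For small $\eta>0$, the measure $\beta=\alpha-\eta[\mu^-]$ has density bounded below. Let $k$ be the density of $-\eta[(y-m)\mu^+]$ with respect to $\beta$, so that $k=O(\eta)$ uniformly. Draw $a$ and $a'$ independently from the normalization of $\beta$, and set
$$y=m+k(a)+k(a')-Ek(a).$$
Let $\zeta$ be the resulting distribution multiplied by the mass of $\beta$. Then $[\zeta]=\beta$ and $[(y-m)\zeta]=-\eta[(y-m)\mu^+]$.

Define $\pi^\pm=\zeta+\eta\mu^\pm$. We have
$$[\pi^-]=\alpha,\qquad[(y-m)\pi^-]=-\eta\alpha,\qquad[(y-m)\pi^+]=0.$$
Thus both are probability measures, and $E(y\mid a)$ equals $m-\eta$ under $\pi^-$ and $m$ under $\pi^+$. By symmetry the same holds given $a'$, so both satisfy Condition 2. For small $\eta$, both are supported on matrices with eigenvalues in $[1/2,2]$. Finally, $\pi^+-\pi^-=\eta\mu$, so Step 1 shows that they give the same distribution for one observation. ■

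**Proof [Proof of Theorem 5(b) and (c)]** We use a hidden neighbor, in the spirit of Ren et al. (2015). The first distribution is the point mass at $I$. For the second, fix $u$ in the span of the coordinate vectors $e_1$ and $e_2$, with $|u|_2=1/4$. Draw $k$ uniformly from $\{3,\dots,p\}$, draw an independent symmetric sign $\xi$, and set
$$\Omega=(I-\xi e_ku^T)^T(I-\xi e_ku^T).$$
The eigenvalues lie in $[9/16,25/16]$, and $M=I+uu^T$.

Given $(k,\xi)$, the likelihood ratio of one observation against $N(0,I)$ is
$$\exp\{\xi x_ku^Tx-(u^Tx)^2/2\}.$$
Under $N(0,I)$, its second moment is $(1-2|u|_2^2)^{-1/2}\le2$. The product of two such ratios with different $k$ has mean one, as is seen by conditioning on $(x_1,x_2)$. The chi-squared divergence for one group is therefore at most $2^n/(p-2)$. For $G$ groups it is at most $\exp\{2^nG/(p-2)\}-1$, which tends to zero.

For (b), take $u=e_1/4$. This is an instance of Model 2, so Condition 2 holds, and $m_{11}=17/16$. For (c), take $u=(e_1+e_2)/\sqrt{32}$, which gives $m_{12}=1/32$. ■

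**Lemma 10** *Let $H\succeq aI$ with $a>0$. Let $h=H\theta_0$, where $|\theta_0|_1\le L$ and $\theta_0$ has $d$ nonzero entries. Suppose that $|\hat H-H|_\infty\le\eta$, $|\hat h-h|_\infty\le\eta$ and $\lambda\ge(1+L)\eta$. Then any minimizer $\hat\theta$ of $|\theta|_1$ subject to $|\hat H\theta-\hat h|_\infty\le\lambda$ satisfies $|\hat\theta|_1\le L$ and*
$$|\hat\theta-\theta_0|_2\le\min\{(4L\lambda/a)^{1/2},\ 4d^{1/2}\lambda/a\}.$$

**Proof** The vector $\theta_0$ is feasible, so $|\hat\theta|_1\le|\theta_0|_1$. For $\delta=\hat\theta-\theta_0$, this gives $|\delta|_1\le\min(2L,2d^{1/2}|\delta|_2)$. Also $|H\delta|_\infty\le L\eta+\lambda+\eta\le2\lambda$. Hence $a|\delta|_2^2\le2\lambda|\delta|_1$, and both bounds follow. ■

**Proof [Proof of Theorem 6]** Condition on the first half and assume (9). The proof of Theorem 1 gives $|\delta|_2^2\le C\kappa^{1/2}$, where $\delta=\hat\theta_i-m_i$.

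Given $\Omega$, the pairs $(b',Q')$ and $(b'',Q'')$ are independent and unbiased for $(b_i,Q_i)$. The entries of $Q'$ and of $b'+Q'\hat\theta_i$ have uniformly bounded conditional second moments, because $E(1/\chi_3^2)=1$ and $|\hat\theta_i|_2\le C$. By conditional independence, the products that define $\hat h$ and $\hat H$ have bounded variances.

Let $H=E(Q_i\circ Q_i)$, which equals $E(Q'\circ Q'')$. By (3) and Conditions 2 and 3,
$$E\{(b'+Q'\hat\theta_i)_j(b''+Q''\hat\theta_i)_j\}=E\{Q_i(r_i-\delta)\}_j^2=(Hv_i)_j+E(Q_i\delta)_j^2.$$
The last term is at most $C\kappa^{1/2}$. By (F2) and a union bound, with the stated probability, $|\hat H-H|_\infty$ and $|\hat h-Hv_i|_\infty$ are at most $C\kappa^{1/2}$ for all $i$.

On the coordinates other than $i$, the Schur product theorem gives
$$Q_i\circ Q_i\succeq K^{-1}I\circ Q_i\succeq K^{-2}I.$$
Moreover, $|v_i|_1=E|r_i|_2^2\le K^2$. Lemma 10 completes the proof. ■

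**Proof [Proof of Theorem 7]** *Upper bound.* Let $|A|\le2$. We estimate $\Sigma_{AA}^{-1}$ by a Neumann series with independent factors, as in Agarwal et al. (2017). Let $y_1,\dots,y_{n-2}$ be the first $n-2$ observations of a group, restricted to $A$. Let $x$ and $x'$ be the last two observations. Put $\eta=1/(2KK_4)$, $\Pi_0=I$ and
$$\Pi_l=\Pi_{l-1}(I-\eta y_ly_l^T),\qquad J_A=\eta\sum_{l=0}^{n-2}\Pi_l.$$
Then $E_FJ_A=\{I-(I-\eta\Sigma_{AA})^{n-1}\}\Sigma_{AA}^{-1}$, so
$$\|E_FJ_A-\Sigma_{AA}^{-1}\|\le Ce^{-cn}.\tag{16}$$
The fourth moment bound gives
$$E_F(I-\eta y_ly_l^T)^2\preceq(1-2\eta/K+2\eta^2K_4)I=(1-\eta/K)I.$$
Hence $E_F|\Pi_l|_2^2\le2(1-\eta/K)^l$. Minkowski's inequality then gives $E_F\|J_A\|^2\le C$, uniformly in $n$.

In the first half of the groups, replace (5) by
$$xx_iJ_i\qquad\text{and}\qquad xx^T-xx_iJ_ix_i'x'^T,$$
with coordinate $i$ deleted. Given $F$, the quantities $x$, $x'$ and $J_i$ are independent, so the entries of these statistics have bounded second moments. By (1), (2) and (16), their means differ entrywise from $Eb_i$ and $EQ_i$ by at most $Ce^{-cn}$.

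Put $\eta'=\kappa^{1/2}+e^{-cn}$. Use the entrywise medians of means in (6), with $\lambda$ a large multiple of $\eta'$. By (F2), (4) and Lemma 10 with $H=EQ_i$, we obtain
$$|\hat\theta_i|_1\le s,\qquad |\hat\theta_i-m_i|_2^2\le C\eta'\qquad\text{for all }i.$$

In the second half, for $A=\{i,j\}$ with $i<j$, replace $T_{ij}$ by the $(1,2)$ entry of
$$(I-\Theta^Txx_A^T)J_A(I-x_A'x'^T\Theta)-\Theta^Txx^T\Theta.$$
This entry has bounded second moment. Up to an error $Ce^{-cn}$, the conditional mean of the matrix is
$$(I-\Theta^T\Sigma_{\cdot A})\Sigma_{AA}^{-1}(I-\Sigma_{A\cdot}\Theta)-\Theta^T\Sigma\Theta,$$
which equals $\Phi$ by (1). Lemma 8 and (F2) show that the median of means is within $C\eta'$ of $m_{ij}$. We have used at most $3p^3$ likely events, so the upper bound holds with the stated probability.

*Lower bound.* The Gaussian models in the proof of Theorem 4 have fourth moments at most $12$ in every direction. With $\tau=K$, they give the term $\kappa^{1/2}$.

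For the other term we match moments, as in Cai and Low (2011). For $|y|\le1/2$, define $F_y$ on $\mathbb R^2$ by assigning

- mass $1/\{8(1+y)\}$ to each of $\pm\sqrt2(1,1)$,
- mass $1/\{8(1-y)\}$ to each of $\pm\sqrt2(1,-1)$,
- the remaining mass to the origin.

Its precision matrix has unit diagonal and off-diagonal entry $y$. Append $p-2$ independent symmetric signs. The fourth moments are then at most $8$ in every direction, and any distribution of $y$ gives a model in $\mathcal F(s,K_4)$.

Under $F_y$, the probability of any sample of size $n$ is a polynomial in $y$ of degree at most $2n$, divided by $(1-y^2)^n$. Put $d=2n+1$ and
$$y_l=-\frac12+\frac ld,\qquad \mu_l=(-1)^l\binom dl(1-y_l^2)^n,\qquad l=0,\dots,d.$$
A finite difference of order $d$ annihilates polynomials of lower degree. Therefore $\sum_l\mu_lF_{y_l}^{\otimes n}=0$ and $\sum_l\mu_l=0$. On the other hand, $y(1-y^2)^n$ has degree $d$ and leading coefficient $\pm1$, so
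$$\Big|\sum_l\mu_ly_l\Big|=d!\,d^{-d}\ge e^{-d}.$$
Also $\sum_l|\mu_l|\le2^d$.

The normalized positive and negative parts of $(\mu_l)$ are thus two distributions of $y$ that give the same distribution of the data. Their means differ by at least $2(2e)^{-d}$. Under one of them, any estimator errs by at least $(2e)^{-d}$ with probability at least $1/2$. Taking the larger of the two lower bounds completes the proof. ■
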